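\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}

\title{The Optimal Error for Efficient Robust Learning\\ of Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every fixed $k$, we give a polynomial time algorithm that takes $\eps$-corrupted samples from a mixture of $k$ Gaussians in $\R^d$ and returns a mixture of $k$ Gaussians within total variation distance $O(\eps\log^k(1/\eps))$. The weights, means and nonsingular covariances are arbitrary. We also show that no efficient statistical query algorithm has error $o(\eps\log^k(1/\eps))$. In that model, therefore, each component costs exactly one factor of $\log(1/\eps)$ over the information-theoretic optimum.
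\end{abstract}

\section{Introduction}
\subsection{Background}

A mixture of a constant number of Gaussians can be learned in polynomial time from clean samples \cite{KMV,MV,BS}. If an adversary replaces an $\eps$-fraction of the samples, the best possible error in total variation distance is $\Theta(\eps)$, but the known estimators that attain it take exponential time. Since the first efficient robust estimators appeared \cite{DKK,LRV}, a central question has been how close a polynomial time algorithm can come.

For one Gaussian the answer is $\eps\log(1/\eps)$. This error is attainable \cite{DKK,DKbook}, and efficient statistical query algorithms cannot beat it \cite{DKS}. Kane \cite{Kane} obtained error $\eps^c$ for an equally weighted mixture of two arbitrary Gaussians. He asked for three improvements: general weights, more components, and error close to $\eps$. He also explained why the last is out of reach for methods that pass through parameter estimation. Later work \cite{LM1,BDJ,LM2} made much progress on all three, but did not identify the right error even for his class of mixtures. We identify it for every $k$.

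\subsection{Our Results}

We use the strong contamination model.

\begin{definition}
A set of \emph{$\eps$-noisy samples} from $X$ is obtained by drawing $N$ independent samples from $X$, where the algorithm chooses $N$, and letting an adversary who sees them overwrite any $\eps N$.
\end{definition}

\begin{theorem}\label{main}
Fix $k$. Let $X=\sum_{i=1}^k w_iN(\mu_i,\Sigma_i)$ be a distribution on $\R^d$ with $|\mu_i|\le R$ and $I/R\preceq\Sigma_i\preceq RI$. There is an algorithm that, given $R\ge3$, $\eps\le1/2$ and $\eps$-noisy samples from $X$, runs in time $d^{O(k)}(\log(R)/\eps)^{O_k(1)}$ and with probability at least $2/3$ returns a mixture $X'$ of at most $k$ Gaussians with
$$\dtv(X,X')=O_k\big(\eps\log^k(1/\eps)\big).$$
\end{theorem}

There is no assumption on separation or on the smallest weight. The number $R$ does not affect the error, and $\log R$ plays the role of the bit length of the parameters.

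A statistical query (SQ) algorithm sees a distribution only by asking for expectations of functions with values in $[-1,1]$, each up to an additive tolerance. Our algorithm can be run in this model, where its error is optimal.

\begin{theorem}\label{lower}
For all $k$ and $M$ there is a $c>0$ such that the following holds for all small enough $\eps$ and large enough $d$. Suppose that an SQ algorithm, given access to any distribution within total variation distance $\eps$ of a mixture $X$ of $k$ Gaussians, returns with probability $2/3$ some distribution within $c\,\eps\log^k(1/\eps)$ of $X$. Then it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(M)}$. This holds even if $R=3$ and the components share a covariance, and for $k=2$ even if the weights are equal.
\end{theorem}

As $M$ is arbitrary, error $o(\eps\log^k(1/\eps))$ is impossible with polynomially many queries of inverse polynomial tolerance. In particular, the answer for the mixtures studied in \cite{Kane} is $\Theta(\eps\log^2(1/\eps))$.

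\subsection{Comparison with Prior Work}

Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala \cite{BDJ} learn arbitrary mixtures of $k$ Gaussians to error $\eps^{c_k}$ for a small $c_k>0$. Liu and Moitra \cite{LM1} obtain an error of the same form under additional assumptions. Both papers use sum-of-squares clustering, which we do not need. The algorithm of \cite{BDJ} also allows singular covariances of bounded bit complexity, which we do not treat.

The closest earlier result is a second paper of Liu and Moitra \cite{LM2}. It achieves error $\eps\log^{O_k(1)}(1/\eps)$ when the weights are bounded below by a constant and all variances are within polylogarithmic factors of $1$. Its output is a sum of Gaussians multiplied by polynomials, rather than a Gaussian mixture. Theorem \ref{main} removes both assumptions, returns a Gaussian mixture, and has the optimal logarithmic factor. For clean samples, identity covariances and bounded means, the sharp rate was found in \cite{DWYZ} and attained in polynomial time in \cite{HC}.

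Theorem \ref{lower} is the easier of our results. It combines two constructions of Diakonikolas, Kane and Stewart \cite{DKS}, who proved the case $k=1$.

\subsection{Techniques}

By deleting a tail, the adversary can move the mean of a normalized polynomial of degree $2j$ by $\eps\log^j(1/\eps)$. We can therefore afford moments only up to degree $2k$. These do not determine a mixture: for $k=2$ one needs degree six.

We get around this by improving a hypothesis $Q$ a constant factor at a time. Suppose that its error is $\eta$, and that we maintain a space $V$ of linear and quadratic forms, of bounded dimension, that describes $Q$. High degree in the forms of $V$ is free, because we can truncate these forms at a large constant and lose only a small fraction of $\eta$. In a direction unrelated to $V$, the hypothesis is a single Gaussian. There we compare $k$ Gaussians with one, rather than with $k$, and degree $2k$ suffices. Each discrepancy that we find adds forms to $V$. Eventually $V$ contains the parameters of a better hypothesis, which we find by exhaustive search.

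Covariances of high rank complicate this picture. The relevant forms are then only approximately independent, and the approximation error is far larger than $\eta$. So we first change variables in such a way that all cancellation between $X$ and $Q$ takes place in the coefficients of a formal expression. After that we can divide by $\eta$ and use a compactness argument.

The improvement step needs every significant component of $X$ to overlap a component of $Q$. To arrange this without clustering, we add so much Gaussian noise to the samples that all components nearly coincide. We then lower the noise slowly, improving the hypothesis at each level. Components of weight well below $\eta$ may be lost along the way. They can be too heavy to charge to the adversary, but they only add mass, and we give a one-sided test that is insensitive to added mass. This test needs two more degrees, which are available because the rest of the mixture then has at most $k-1$ components.

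Several ingredients come from earlier work. Hermite moments and random contractions are used in \cite{Kane}. The differential operator in Lemma \ref{identity} is from \cite{LM1,LM2}, and \cite{LM2} proves a version of Lemma \ref{moments} with logarithmic losses. Lemma \ref{vanishing} rests on the zero-crossing bound of \cite{KMV}. Growing a subspace from localized moments is used for multi-index models in \cite{DIKZ}, and a related range finder appears in \cite{HC}. Warm starts are passed between noise levels in \cite{GKL}, and stationary points are used for robust estimation in \cite{CDGS}. Lemma \ref{normal} is a normed analogue, for quadratics, of small subalgebra theorems \cite{AH,BDLZ}. The treatment of flat quadratic forms as independent Gaussians follows \cite{DS}.

\subsection{Structure of the Paper}

Section \ref{bgSec} collects notation and standard tools. Section \ref{sumSec} studies signed combinations of a few Gaussians. Section \ref{testSec} gives the robust tests, and Section \ref{paramSec} uses them to locate the parameters. We prove Theorem \ref{main} in Section \ref{mainSec} and Theorem \ref{lower} in Section \ref{lowerSec}. Section \ref{endSec} lists open problems.

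\section{Background}\label{bgSec}

\subsection{Notation}

We write $L=\log(1/\eps)$ and $\phi=N(0,I)$, and we identify measures with their densities. From now on a \emph{mixture} is a nonnegative combination of nonsingular Gaussians, whose total weight need not be $1$. The total mass of $|D|$ is $\|D\|_1$. The norm $\|f\|_{L^p}$ is taken with respect to $\phi$ unless we name another measure.

Implied constants may depend on $k$ and on quantities that we declare fixed, but not on $d$, $\eps$, $\eta$ or $R$. The constant in an exponent $O(k)$ is absolute. We may assume that $\eps$ is small in terms of $k$, since otherwise Theorem \ref{main} is trivial. ``With high probability'' means with failure probability a large fixed power of $\eps/(d\log R)$, and we suppress the logarithmic factors that this costs. We count operations on real numbers, and treat Gaussian sampling and eigendecomposition as exact.

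\subsection{Polynomials and Hermite Moments}

A \emph{form} is a homogeneous polynomial. We give polynomials the rotation invariant inner product in which monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. For polynomials of bounded degree, $\|fg\|=O(\|f\|\|g\|)$. The adjoint of multiplication by $f$ is $f(\partial)$. For a form $f$ of degree $j$,
\begin{equation}\label{euler}
\textstyle\sum_i\|\partial_if\|^2=j\|f\|^2.
\end{equation}

For a signed measure $D$, let
$$\hat D(x)=\int e^{x\cdot y-|x|^2/2}\,dD(y).$$
Its part $\hat D_j$ of degree $j$ encodes the $j$th Hermite moment tensor. If $G=N(\mu,\Sigma)$, then $\hat G=\exp(\ell+q)$ with $\ell=\mu\cdot x$ and $q=x^T(\Sigma-I)x/2$. We call $\ell$ and $q$ the \emph{parameters} of $G$.

For a polynomial $f$, write $\hat f$ for the transform of $f\phi$. This map sends the Hermite polynomial $He_\alpha$ to $x^\alpha$ and commutes with derivatives. It satisfies
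$$\|\hat f\|=\|f\|_{L^2},\qquad \int f\,dD=\langle\hat D,\hat f\rangle,\qquad \widehat{fg}=\hat f\star\hat g:=\sum_\alpha\frac{\partial^\alpha\hat f\,\partial^\alpha\hat g}{\alpha!}.$$
We use hypercontractivity freely. If $f$ has fixed degree $j$ and $\|f\|_{L^2}\le1$, then $\|f\|_{L^p}=O(1)$ for fixed $p$, and $\phi(|f|>t)=O(\exp(-\Omega(t^{2/j})))$. See \cite{Janson} for these facts.

\subsection{Distance Between Gaussians}

The \emph{overlap} of $G$ and $G'$ is $\int\min(G,G')$. For $B\ge1$, we call $N(\mu,\Sigma)$ \emph{$B$-regular} if $|\mu|\le B$, $\|\Sigma-I\|_F\le B$ and $\Sigma\succeq I/B$.

\begin{fact}\label{gauss}
Fix $\kappa>0$ and $B\ge 1$.
\begin{enumerate}
\item A Gaussian whose overlap with $\phi$ is at least $\kappa$ is $O(1)$-regular.
\item There is an even integer $p$ such that $\|f\|_{L^2(G)}=O(\|f\|_{L^p})$ for all $B$-regular $G$ and all measurable $f$.
\item Any two $B$-regular Gaussians satisfy $\|G-G'\|_1=O(|\mu-\mu'|+\|\Sigma-\Sigma'\|_F)$.
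\end{enumerate}
\end{fact}
\begin{proof}
In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$,
$$\int G^\alpha\phi^{1-\alpha}=\prod_i\frac{\lambda_i^{(1-\alpha)/2}}{(\alpha+(1-\alpha)\lambda_i)^{1/2}}\exp\Big(\frac{\alpha(\alpha-1)\mu_i^2}{2(\alpha+(1-\alpha)\lambda_i)}\Big).$$
For $\alpha=1/2$ this is at least the overlap, which gives the first claim. For $\alpha=1+1/(2B)$ and $B$-regular $G$ it is $O(1)$, and H\"older's inequality gives the second. The third follows from \cite[Fact 2.1]{Kane}.
\end{proof}

\subsection{Sampling and Tournaments}\label{sampling}

Call a function \emph{simple} if it is bounded by $O(d^{O(k)})$ and is a piecewise rational function of $O(1)$ polynomials of degree at most $4k$. Here the pieces, and the rational functions on them, must be described by $O(1)$ polynomials of degree $O(1)$. The superlevel sets of simple functions are defined by $O(1)$ inequalities of bounded degree in $O(d^{4k})$ parameters, so they have VC dimension $O(d^{4k})$ \cite{GJ}. Hence, with high probability, $O(d^{O(k)}/\eps^2)$ clean samples integrate all simple functions to within $\eps$. The same holds for the contribution of any given set of components. The class is affine invariant and the bound is uniform, so both the function and the coordinates may depend on the data.

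\begin{lemma}\label{tournament}
Suppose that we have $\eps$-noisy samples from $X$, and mixtures $Q_1,\dots,Q_n$ with at most $k$ components and weight $O(1)$, which may depend on the samples. In time $\poly(nd/\eps)$ we can with high probability find an $i$ with $\|Q_i-X\|_1\le3\min_j\|Q_j-X\|_1+O(\eps)$.
\end{lemma}
\begin{proof}
Let $\sigma_{jl}$ be $1$ where $Q_j>Q_l$ and $-1$ elsewhere. The sets $\{Q>Q'\}$, over all pairs of mixtures of $k$ Gaussians, have VC dimension $\poly(d)$ \cite[Chapter 8]{DL}. So we can estimate every $\int\sigma_{jl}\,d(Q_i-X)$ to within $O(\eps)$. Return the $i$ that minimizes the largest absolute estimate. For every $j$ we then have $\|Q_i-Q_j\|_1=\int\sigma_{ij}\,d(Q_i-Q_j)\le2\|Q_j-X\|_1+O(\eps)$.
\end{proof}

\section{Signed Combinations of Gaussians}\label{sumSec}

In this section the number $n$ of terms is fixed. The coefficients $c_i$ are unrestricted, so the terms may almost cancel.

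\begin{lemma}\label{identity}
Let $h(t)=\sum_{i=1}^nc_i\exp(\alpha_it+\beta_it^2)$, with complex parameters. Then
$$h(1)=\sum_{j<2^n-1}e_j\int\exp(\sigma\cdot\alpha+\tau\cdot\beta)\,d\nu_j(\sigma,\tau),\qquad e_j=\sum_{l\le j}r_{jl}(\alpha,\beta)\,h^{(l)}(0).$$
Here the $\nu_j$ are finite positive measures on pairs of probability vectors, the $r_{jl}$ are real polynomials, and both depend only on $n$.
\end{lemma}
\begin{proof}
List the exponents $\alpha_it+\beta_it^2$ in order as $\pi_0,\dots,\pi_{2^n-2}$, repeating the $i$th one $2^{i-1}$ times. Put $h_0=h$ and $h_{j+1}=h_j'-\pi_j'h_j$. Each step differentiates the polynomial coefficient of $e^{\pi_j}$ and raises the degrees of the other coefficients by at most one. The $i$th coefficient has degree less than $2^{i-1}$ when its turn comes, so $h_{2^n-1}=0$. Now iterate
$$h_j(t)=h_j(0)e^{\pi_j(t)}+\int_0^te^{\pi_j(t)-\pi_j(s)}h_{j+1}(s)\,ds.$$
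This writes $h(1)$ as the sum over $j$ of $e_j:=h_j(0)$ times the integral of $\exp\sum_{l\le j}(\pi_l(t_l)-\pi_l(t_{l+1}))$ over $1=t_0\ge t_1\ge\dots\ge t_{j+1}=0$. The numbers $t_l-t_{l+1}$ are nonnegative and sum to $1$, and so are the numbers $t_l^2-t_{l+1}^2$.
\end{proof}

Our first application shows that a combination of regular Gaussians is controlled by a few moments, and has light tails relative to its own mass.

\begin{lemma}\label{moments}
Fix $B$, and let $p$ be as in Fact \ref{gauss}. If $D$ is a real linear combination of $n$ $B$-regular Gaussians, then
$$\|D\|_1=\Theta\Big(\max_{j\le2^n}\|\hat D_j\|\Big),\qquad\text{and}\qquad\int|f|\,d|D|=O(\|D\|_1\|f\|_{L^p})\ \text{ for all measurable }f.$$
\end{lemma}
\begin{proof}
Let $M$ be the maximum. Apply Lemma \ref{identity} to $h(t)=\hat D(tx)$, so that $\alpha_i=\ell_i(x)$ and $\beta_i=q_i(x)$. Each $e_j$ becomes a polynomial in $x$ of bounded degree and norm $O(M)$. Each exponential becomes $\hat G_{\sigma,\tau}$ for a Gaussian $G_{\sigma,\tau}$, which is $B$-regular by convexity. Inverting the transform gives
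$$D=\sum_j\int e_j(-\partial)G_{\sigma,\tau}\,d\nu_j.$$
Recall that $(-\partial)^\alpha\phi=He_\alpha\phi$. So for a $B$-regular $G$ with covariance $\Sigma$, we have $e_j(-\partial)G=\tilde eG$ with $\|\tilde e\|_{L^2(G)}=\|e_j\circ\Sigma^{-1/2}\|=O(M)$. By Cauchy--Schwarz and Fact \ref{gauss}, $\int|f|\,d|D|=O(M\|f\|_{L^p})$. In particular $\|D\|_1=O(M)$.

Conversely, $M=\int f\,dD$ for some $f$ of bounded degree with $\|f\|_{L^2}=1$. Thus $M^2\le\|D\|_1\int f^2\,d|D|=O(\|D\|_1M)$.
\end{proof}

The next lemma is the source of the exponent in Theorem \ref{main}.

\begin{lemma}\label{vanishing}
Let $h$ be a locally uniform limit on $\C$ of functions $h_r(t)=\sum_{i=1}^nc_{ri}\exp(\alpha_{ri}t+\beta_{ri}t^2)$, where all parameters are real and the $\alpha_{ri},\beta_{ri}$ are bounded. If $h^{(j)}(0)=0$ for all $j\le2(n-1)$, then $h=0$.
\end{lemma}
\begin{proof}
A nonzero combination of $n$ univariate Gaussians with distinct variances has at most $2(n-1)$ zeros \cite{KMV}. It follows that a real combination of $n$ exponentials of real quadratics changes sign at most $2(n-1)$ times: multiply it by $e^{-Ct^2}$ and perturb the variances.

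Suppose that $h$ has a zero of finite order $j$ at $0$. The derivatives of the $h_r$ at $0$ converge, so Lemma \ref{identity}, applied to $s\mapsto h_r(ts)$, gives a uniform bound $|h_r(t)|\le Ce^{C|t|^2}$ on $\C$. Let $g\sim N(0,1)$. As $\sigma\to0$, the function $\sigma^{-j}\E h(\sigma t+\mathrm i\sigma g)$ tends pointwise to a nonzero multiple of $\E(t+\mathrm ig)^j=He_j(t)$, which changes sign $j$ times. By dominated convergence, $\E h_r(\sigma t+\mathrm i\sigma g)$ changes sign at least $j$ times for some small $\sigma$ and large $r$. Evaluating the Gaussian integral shows that this function is again a real combination of $n$ exponentials of real quadratics. Hence $j\le2(n-1)$.
\end{proof}

To handle Gaussians that are far apart, we split them into groups. If $D$ is a combination of the Gaussians, we write $D_\Gamma$ for the sum of its terms in the group $\Gamma$.

\begin{definition}
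A \emph{$(\kappa,\kappa')$-grouping} of a list of Gaussians is a partition such that overlaps within a group are at least $\kappa$, overlaps between groups are at most $\kappa'$, and $\sum_\Gamma\|D_\Gamma\|_1\le2\|D\|_1$ for every linear combination $D$.
\end{definition}

\begin{lemma}\label{groups}
For every function $\kappa'\colon(0,1]\to(0,1)$ there is a finite set of values $\kappa>0$ such that any $n$ Gaussians, in any dimension, have a $(\kappa,\kappa'(\kappa))$-grouping for one of these values.
\end{lemma}
\begin{proof}
Suppose that $G$ has overlap $\Omega(1)$ with both $G'$ and $G''$, and let $S=\{G'\le G''\}$. By Fact \ref{gauss} and affine invariance, $1=G(S)+G(S^c)=O(G'(S)^{2/p}+G''(S^c)^{2/p})$. So $G'$ and $G''$ also have overlap $\Omega(1)$.

Start with singletons and $\kappa=1$. While some pair in different groups has overlap above $\kappa'(\kappa)$, merge their groups. By the previous paragraph, we can then replace $\kappa$ by a positive number that depends only on its old value. There are fewer than $n$ merges.

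For the last condition we may first decrease the function $\kappa'$. Choose a member $G_\Gamma$ of each group, and partition $\R^d$ into sets $S_\Gamma$ on which $G_\Gamma$ is the largest of these densities. Then $G_\Gamma(S_\Gamma^c)\le n\kappa'$. If $\kappa'$ is small enough in terms of $\kappa$, Lemma \ref{moments} gives $|D_\Gamma|(S_\Gamma^c)\le\|D_\Gamma\|_1/4$. Therefore
$$\|D\|_1\ge\sum_\Gamma\big(|D_\Gamma|(S_\Gamma)-|D_\Gamma|(S_\Gamma^c)\big)\ge\tfrac12\sum_\Gamma\|D_\Gamma\|_1.\qedhere$$
\end{proof}

Finally, removing a little Gaussian noise increases the error by only a constant factor.

\begin{lemma}\label{deconv}
There are $c_0\in(0,1/2]$ and $C_0\ge1$, depending only on $k$, with the following property. Let $P$ and $Q$ be mixtures with at most $k$ components, where all covariances of $P$ are $\succeq sI$. Delete the components of $Q$ whose covariance is not $\succeq2c_0sI$. Then subtract $(c_0s/\sqrt d)I$ from all remaining covariances of $P$ and $Q$. The resulting mixtures satisfy $\|P^--Q^-\|_1\le C_0\|P-Q\|_1$.
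\end{lemma}
\begin{proof}
Apply Lemma \ref{groups} to the components of $D=P-Q$, with $\kappa'\equiv1/2$. Let $B$ be the constant from Fact \ref{gauss}(1) for the smallest possible $\kappa$, and let $c_0=1/(2B)$. It suffices to show that each $\|D_\Gamma\|_1$ grows by at most a constant factor. If $\Gamma$ has no component of $P$, then all its terms have the same sign, and its mass cannot grow.

Otherwise, change coordinates so that a component of $P$ in $\Gamma$ is $\phi$. All members of $\Gamma$ are now $B$-regular, so none was deleted. The subtracted matrix becomes a matrix $A$ with $\|A\|_F\le c_0$. Thus the members stay $2B$-regular, and $\hat D_\Gamma$ is multiplied by $\exp(-x^TAx/2)$. Now apply Lemma \ref{moments}.
\end{proof}

\section{Robust Tests}\label{testSec}

We now show how to find a polynomial that witnesses the error of a hypothesis. Let $\cK_j$ be the convex hull of the squares $f^2$ with $\deg f\le j$ and $\|f\|_{L^2}\le1$. We use two sets of test polynomials. In \emph{full mode}, $\cK$ is the $L^2$ unit ball of the polynomials of degree at most $2k$. In \emph{one-sided mode}, $\cK=\cK_k$.

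\begin{definition}
A \emph{query} of size $C$ is a pair $(a,u)$ of polynomial expressions, with degrees and coefficients bounded by $C$, in at most $C$ polynomials of degree at most two and $L^2$ norm at most $1$. Given a signed measure $D$ and $\eta>0$, a \emph{$\rho$-answer} is a $g\in\cK$ that comes within $\rho$ of maximizing
$$\lambda(g)=\int a^2g\ d(D/\eta-u\phi)$$
over $\cK$.
\end{definition}

In our setting the $k$ components of $X$ are divided into two mixtures, $X=P+P_{\rm light}$. We know a mixture $Q$ with at most $k$ components and a number $\eta\le 1$ such that
\begin{equation}\label{setting}
\|P-Q\|_1\le\eta,\qquad\|P_{\rm light}\|_1\le\delta\eta,\qquad\eps L^k\le\delta\eta,\qquad\eps\le\delta.
\end{equation}

\begin{proposition}\label{oracle}
For all $\kappa,C,\rho>0$ there are $\kappa',\delta>0$ with the following property. Assume \eqref{setting}, and suppose that the components of $P$ and $Q$ have a $(\kappa,\kappa')$-grouping in which every group contains a component of $Q$. Suppose that $\phi$ is a component of $Q$, and let $D$ be the part of $P-Q$ in its group. Then from $\eps$-noisy samples of $X$ we can, with high probability and in time $\poly(d^k/\eps)$, compute a $\rho$-answer to any query of size $C$ in one-sided mode. If $P_{\rm light}=0$, we can also do so in full mode.
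\end{proposition}

The only optimization that we need is the following.

\begin{lemma}\label{ascent}
Fix $K\ge1$ and $j\le2k$. Let $\nu$ be a signed measure of mass $O(1)$ on $N$ points of $\{|x|^2\le Kd\}$. In time $\poly(Nd^k/\eps)$ we can find $g\in\cK_j$ such that, with $\psi=K/(K+g)$,
$$\int\psi g'\,d\nu\le\int\psi g\,d\nu+\eps\qquad\text{for all }g'\in\cK_j.$$
\end{lemma}
\begin{proof}
On the support of $\nu$, the members of $\cK_j$ take values in $[0,A]$ for some $A=O(d^{O(k)})$. The function $J(g)=K\int\log(1+g/K)\,d\nu$ is $O(A)$ in absolute value. Along the segment from $g$ to $g'$, it has initial derivative $\int\psi(g'-g)\,d\nu$ and second derivative $O(A^2)$. Maximizing the initial derivative over $g'\in\cK_j$ is an eigenvalue problem. If the maximum exceeds $\eps$, a step of length $\Theta(\eps/A^2)$ increases $J$ by $\Omega(\eps^2/A^2)$. This can happen only $O(A^3/\eps^2)$ times.
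\end{proof}

\begin{proof}[Proof of Proposition \ref{oracle}]
We will choose a large constant $K$, then a small $\kappa'$, and then a small $\delta$. We write $o(1)$ for a quantity that these choices make as small as we wish. In the error bounds below, the constants in $O(\cdot)$ do not depend on these choices.

Let $\chi$ be the indicator of the set where $|x|^2\le Kd$, $a^2\le K$, $u^2\le K$, and $G\le K\phi$ for every component $G$ of $Q$. Let $\psi=K/(K+g)$ for any $g\in\cK_{2k}$. By Markov's inequality, $\int(1-\chi\psi)\,d\phi=O(1/K)$.

\emph{Isolating the group.} Let $f$ be a polynomial whose degree and $L^2$ norm are $O(1)$. If $\Gamma$ is another group and $G\in\Gamma$ is a component of $Q$, then $\chi G\le K\min(G,\phi)$. Cauchy--Schwarz gives $\int\chi|f|^p\,dG=O(K\sqrt{\kappa'})$. By Lemma \ref{moments}, applied with $G$ in place of $\phi$, we get $\int\chi|f|\,d|(P-Q)_\Gamma|=o(\eta)$. The same lemma gives $\int(1-\chi\psi)|f|\,d|D|=o(\eta)$. Hence
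\begin{equation}\label{isolate}
\int\chi\psi f\,d(P-Q)=\int f\,dD+o(\eta),\qquad\int\chi|f|\,d|P-Q|=O(\eta).
\end{equation}

\emph{Deleted samples.} Write the empirical measure of the noisy samples as $S=P_N-A^-+A^+$. Here $P_N$ consists of the original samples from $P$, and $A^-\le P_N$ consists of those that were overwritten. The measure $A^+\ge0$ consists of the inserted points and the surviving samples from $P_{\rm light}$. We have $\|A^-\|_1\le\eps$ and $\|A^+\|_1\le3\delta\eta$, and $\|A^+\|_1\le\eps$ if $P_{\rm light}=0$. All functions that we integrate against samples are simple, so by Section \ref{sampling} we may exchange $P_N$ and $P$ at a cost of $\eps$. For the same reason, the algorithm may replace $Q$ and $\phi$ by samples from them.

Suppose that $f$ has degree at most $2j$, where $1\le j\le2k$. Choose $T=\Theta(L^j)$ so that $\int(|f|-T)_+\,d\phi\le\eps$. We have $\chi P\le2K\phi+\chi|P-Q|$ and $(|f|-T)_+\le f^2/T$. So \eqref{isolate} gives
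\begin{equation}\label{deleted}
\int\chi|f|\,dA^-\le\eps T+\int\chi(|f|-T)_+\,dP_N=O(K\eps L^j+\eta/L).
\end{equation}
For $j=k$, this is $o(\eta)$ even after multiplication by $K$. Put $\nu=\chi a^2(S-Q-\eta u\phi)$. Since $\chi a^2\le K$, equations \eqref{isolate} and \eqref{deleted} show that in either mode
\begin{equation}\label{master}
\int\psi g'\,d\nu=\eta\lambda(g')+\int\chi\psi a^2g'\,dA^++o(\eta)\qquad\text{for all }g'\in\cK.
\end{equation}

\emph{One-sided mode.} Apply Lemma \ref{ascent} to $\nu$ with $j=k$, and return the resulting $g$. The integral against $A^+$ in \eqref{master} is nonnegative for every $g'$. For $g'=g$ it is at most $K^2\|A^+\|_1=o(\eta)$, because $\psi g\le K$. Hence $\lambda(g')\le\lambda(g)+o(1)$ for all $g'\in\cK$.

\emph{Full mode.} Now $\|A^+\|_1\le\eps$. Obtain $\psi$ by applying Lemma \ref{ascent} to $\chi(S-Q)$ with $j=2k$. Its conclusion, with \eqref{isolate} and \eqref{deleted}, shows that every $f\in\cK$ satisfies
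$$\int\chi\psi f^2\,dA^+\le K\eps+O(\eta+K\eps L^{2k}).$$
By Cauchy--Schwarz,
$$\int\chi\psi a^2|f|\,dA^+=O\big(K\sqrt{\eps\eta}+K^{3/2}\eps L^k\big)=o(\eta).$$
So by \eqref{master}, the known linear functional $f\mapsto\eta^{-1}\int\psi f\,d\nu$ is within $o(1)$ of $\lambda$ on $\cK$. We return its maximizer.
\end{proof}

\section{Locating the Parameters}\label{paramSec}

\subsection{Removing Cancellation}

Let $m=4^k$. When we substitute forms for formal variables, each variable is given the degree of its form. Degrees and homogeneity of formal polynomials refer to these weights.

Let $z_1,\dots,z_r$ be linear and quadratic forms, with $r=O(1)$, and call some of them \emph{known}. Let $U$ be spanned by the known linear forms and by the derivatives of the known quadratic forms along a large constant number of independent standard Gaussian vectors. Let $V_0$ be spanned by $U$, the products of two members of $U$, and the known quadratic forms.

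\begin{lemma}\label{normal}
With probability at least $1/2$, there are $O(1)$ linear and quadratic forms $y_l$ of norm $1$, and homogeneous polynomials $\Psi_i$ with $z_i=\Psi_i(y)$, such that:
\begin{enumerate}
\item if $z_i$ is known, then $\Psi_i$ involves only variables $Y_l$ with $y_l\in V_0$;
\item for every homogeneous $\Phi$ of degree at most $m$, all coefficients of $\Phi\circ\Psi$ are $O(\|\Phi(z)\|)$.
\end{enumerate}
The constants do not depend on $z$ or $\Phi$.
\end{lemma}
\begin{proof}
We remove the forms from the list one at a time, in the following order: unknown quadratic, known quadratic, unknown linear, known linear. Removing a quadratic form will add $O(1)$ linear forms to the list, and removing a linear form will add nothing. So there are $O(1)$ steps, and we can use induction. The claim is trivial for the empty list.

Let $z_1$ be the next form and let $j$ be its degree. Write $\Phi'=\partial\Phi/\partial Z_1$. Let $s$ be the minimum of $\|\Phi(z)\|/\|\Phi'(z)\|$ over homogeneous $\Phi$ of degree at most $m$ with $\Phi'(z)\ne0$. The polynomial $Z_1$ qualifies, and the minimum is attained because in each degree this is a ratio of seminorms on a finite-dimensional space. For all homogeneous $\Phi$ of degree at most $m$ and all $l$, we then have
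\begin{equation}\label{ratio}
s^l\|\Phi^{(l)}(z)\|\le\|\Phi(z)\|.
\end{equation}

Take a minimizer $\Phi$, and sum squared norms over all coordinate derivatives of order $\deg\Phi-j$. By \eqref{euler}, there is one such derivative $\partial^\alpha$ for which the number $b=\partial^\alpha[\Phi'(z)]$ is nonzero and $\|\partial^\alpha[\Phi(z)]\|=O(s|b|)$. No form in the list has degree above $j$, so the product rule gives
$$b^{-1}\partial^\alpha[\Phi(z)]=f-u,\qquad f=z_1+\sum_{i\ne1,\ \deg z_i=j}b_iz_i,$$
for some real numbers $b_i$. Here $u=0$ if $j=1$, and $u$ is a sum of $O(1)$ products of two linear forms if $j=2$. Thus $\|f-u\|=O(s)$.

If $z_1$ is an unknown quadratic form, we add the linear factors in $u$ to the list as unknown forms. If $z_1$ is a known quadratic form, then $f$ is a combination of known quadratic forms, and its Hessian $A$ is within $O(s)$ of a matrix of rank at most $r_0=O(1)$ in Frobenius norm. Take $2r_0+1$ of the Gaussian vectors $g$ that have not yet been used, and let $\Pi_0$ project onto the span of the vectors $Ag$. By \cite[Theorem 10.5]{HMT}, $\E\|(I-\Pi_0)A\|_F$ is at most $\sqrt2$ times the distance from $A$ to rank $r_0$. So except with probability $1/(2r)$, where $r$ is the original length of the list, we have $\|A-\Pi_0A\Pi_0\|_F=O(s)$. We then replace $u$ by $f\circ\Pi_0$. This is a polynomial in the forms $Ag\cdot x\in U$, which we add to the list as known forms.

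In every case $z_1=H(z')+y_0$, where $z'$ is the new list, $H$ is homogeneous, and $y_0=f-u$ has norm $O(s)$. If $z_1$ is known, then $y_0\in V_0$ and $H$ involves only known forms. By induction, $z'=\tilde\Psi(\tilde y)$ with the two stated properties. Adjoin the form $y_0/\|y_0\|$ with a new variable $Y_0$, and set $\Psi_1=H\circ\tilde\Psi+\|y_0\|Y_0$. (If $y_0=0$, omit it.) The other $\Psi_i$ are taken from $\tilde\Psi$. The first property is clear.

For the second, take any $\Phi$ and let $\Phi_l(Z')=\Phi^{(l)}(H(Z'),Z_2,Z_3,\dots)/l!$. By Taylor's formula,
$$\Phi\circ\Psi=\sum_l\|y_0\|^lY_0^l\,(\Phi_l\circ\tilde\Psi),\qquad\Phi_l(z')=\sum_i\frac{(-y_0)^i\,\Phi^{(l+i)}(z)}{i!\,l!}.$$
The second identity and \eqref{ratio} give $\|y_0\|^l\|\Phi_l(z')\|=O(\|\Phi(z)\|)$. Applying the inductive bound to each $\Phi_l$ in the first identity finishes the proof.
\end{proof}

\subsection{Growing a Subspace}

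Let $P_0$ and $Q_0$ be mixtures, each with at most $k$ components, all $B$-regular. Let $D=P_0-Q_0$ satisfy $\|D\|_1\le2\eta$. Apply Lemma \ref{normal} to the parameters of all components, with those of $Q_0$ known. Note that $V_0$ can be computed from $Q_0$ alone. We build spaces $V_0\subseteq V_1\subseteq\cdots$, each spanned by linear and quadratic forms. Round $t$ goes as follows.

\begin{enumerate}
\item Extend the previous basis to an orthonormal basis $v_1,v_2,\dots$ of $V_{t-1}$ that consists of forms. \emph{Record} the polynomials $v_i^\circ=v_i-\int v_i\,d\phi$, whose transforms are the $v_i$.
\item Consider all pairs $(a,u)$ of polynomial expressions in the $v_i^\circ$ that have degree at most $t$, and whose coefficients are ratios of integers in $[-t,t]$. For each pair, obtain a $(1/t)$-answer $g$ and record $a^2g$.
\item Let $V_t$ be spanned by $V_{t-1}$, the products of two linear forms in $V_{t-1}$, and the linear and quadratic Taylor terms of every polynomial recorded so far at $n_t$ independent points drawn from $\phi$.
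\end{enumerate}

The dimension of $V_t$, the sizes of the queries, and the number, degrees and norms of the recorded polynomials are all bounded in terms of $k$, $t$ and $n_1,\dots,n_t$. Call the run \emph{successful} if the conclusion of Lemma \ref{normal} holds and, after each round $t$,
\begin{equation}\label{closed}
\|v(\partial)\hat f\|\le\|v\|/t\quad\text{for all recorded $f$ and all forms $v\perp V_t$ of degree $1$ or $2$.}
\end{equation}

Suitable constants $n_t$ give success probability at least $1/4$. Indeed, let $f_x$ be the Taylor term of $f$ of degree $\deg v$ at $x\sim\phi$. Then $\|v(\partial)\hat f\|^2=\E\langle v,f_x\rangle^2$, and $\E\|f_x\|^4=O_t(1)$ by \eqref{euler} and hypercontractivity. So the empirical second moment matrix of $f_x$ has expected squared Frobenius error $O_t(1/n_t)$. This matrix annihilates every $v\perp V_t$. We can therefore make \eqref{closed} fail in round $t$ with probability at most $2^{-t-2}$.

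\begin{proposition}\label{subspace}
For all $B$ and $\gamma>0$ there is a $T$ with the following property. Consider a successful run of $T$ rounds, either in full mode, or in one-sided mode with $P_0$ having at most $k-1$ components. Then there is a mixture $P_1$ with the same weights as $P_0$, whose components are $2B$-regular and have parameters in $V_T$, such that $\|P_1-P_0\|_1\le\gamma\eta$.
\end{proposition}

\begin{proof}
Suppose not. For each $n$, take a counterexample with $n$ rounds, in any dimension and with any $\eta$. Limits in $n$ are taken along a fixed nonprincipal ultrafilter, and we usually omit the index $n$. Discrete data with boundedly many possibilities, such as the mode or the dimension of a given $V_t$, may be regarded as independent of $n$. Let $k'\ge1$ be the number of components of $P_0$.

\medskip
\emph{Step 1: the limit space.} Let $\bF_j$ be the Hilbert space of bounded sequences of forms of degree $j$, modulo sequences whose norm tends to $0$. Let $\bF$ be the algebraic direct sum of the $\bF_j$. The operations $fg$, $f\star g$ and $f(\partial)g$ are bounded in each degree, so they are defined on $\bF$.

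Let $H_1=\bF_1$. Let $H_2\subseteq\bF_2$ be the orthogonal complement of all products of two members of $H_1$. It consists of the sequences whose Hessians tend to $0$ in operator norm. Put $H=H_1\oplus H_2$. If $v$ is a quadratic form with Hessian $A$, then
$$v(\partial)(fg)=g\,v(\partial)f+f\,v(\partial)g+\nabla f\cdot A\nabla g,\qquad v\star f=vf+v(\partial)f+Ax\cdot\nabla f.$$
By diagonalizing $A$ and using \eqref{euler}, we see that the last terms have norms $O(\|A\|_{\rm op}\|f\|\|g\|)$ and $O(\|A\|_{\rm op}\|f\|)$. For linear $v$ they are absent. So for all $v,v'\in H$,
\begin{equation}\label{ccr}
v(\partial)\text{ is a derivation of }\bF,\qquad v(\partial)v'=\langle v,v'\rangle,\qquad v\star f=vf+v(\partial)f.
\end{equation}

Let $\bS$ be the algebra generated by $H$, closed in each degree. It contains $\bF_1$ and $\bF_2$. Choose orthonormal bases of $H_1$ and $H_2$. By the first two parts of \eqref{ccr}, the monomials $e^\alpha$ in these basis elements are orthogonal, with squared norm $\alpha!$. We may thus regard $f\in\bS$ as a polynomial function on $H$, with values $f(\xi)=\sum_l\langle f,\xi^l\rangle/l!$. Evaluation is multiplicative, and $f$ is determined by its values. If $\xi\in H_1$ is given by vectors $x_n$, then $f(\xi)=\lim f_n(x_n)$.

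Let $(N_v)_{v\in H}$ be centered jointly Gaussian variables with $\E N_vN_{v'}=\langle v,v'\rangle$. Let $\iota$ send $e^\alpha$ to the corresponding Hermite polynomial in these variables. It is an isometry from $\bS$ into $L^2$. The last part of \eqref{ccr} is the Hermite recurrence, so $\iota(f\star g)=\iota(f)\iota(g)$.

\medskip
\emph{Step 2: the limit of $D/\eta$.} Write $D=\sum_ic_iG_i$. By Lemma \ref{normal}, the sum of the two parameters of $G_i$ is $\pi_i(y)$ for a polynomial $\pi_i$ of weighted degree at most two with bounded real coefficients. Put
$$\Theta_n(Y)=\eta^{-1}\sum_ic_i\exp\pi_i(Y).$$
By Lemma \ref{moments}, $\|\hat D_j\|=O(\eta)$ for $j\le m$. So by Lemma \ref{normal}(2), the homogeneous parts of $\Theta_n$ of degree at most $m$ have bounded coefficients. By Lemma \ref{identity}, the $\Theta_n$ are then uniformly bounded on compact sets of complex arguments. They converge locally uniformly to an entire function $\Theta$, with homogeneous parts $\Theta^{[j]}$. Consequently
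$$F_j:=\lim\hat D_j/\eta=\Theta^{[j]}(y)\in\bS,\qquad F(\xi):=\sum_jF_j(\xi)=\Theta(y(\xi)).$$

The exponent $p$ in Lemma \ref{moments} is even, so $L^p$ norms of polynomials can be expressed through $\star$ and pass to the limit. That lemma therefore gives $|\langle F,f\rangle|=O((\E\,\iota(f)^p)^{1/p})$ for all $f\in\bS$, with a constant independent of the degree. By duality, there is a random variable $\Xi\in L^{p/(p-1)}$ with $\langle F,f\rangle=\E[\Xi\,\iota(f)]$. Let $\mathcal E_\xi=\exp(N_\xi-\|\xi\|^2/2)$. Its Hermite expansion converges in $L^p$, so $F(\xi)=\E[\Xi\,\mathcal E_\xi]$.

\medskip
\emph{Step 3: what the rounds guarantee.} Let $V\subseteq\bF_1\oplus\bF_2$ be the closure of the union over $t$ of the spaces of bounded sequences from $V_t$. Let $W=V\cap H$, and let $W^\perp$ be its orthogonal complement in $H$. By \eqref{closed}, if $f$ is a sequence of polynomials recorded in a fixed round, then $v(\partial)\hat f=0$ for every $v\in\bF_1\oplus\bF_2$ orthogonal to $V$.

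Apply this first to the recorded bases. It shows that for a quadratic element of $V$, the part orthogonal to $H_2$ involves only linear forms from $W$. That part lies in $V$, because we added products, and so the part in $H_2$ lies in $W$. Hence $V$ is exactly the part of degrees one and two of the closed algebra $\bS_W$ generated by $W$. In particular, $W^\perp$ is orthogonal to $V$.

Let $\Pi$ be the orthogonal projection of $\bS$ onto $\bS_W$. It sets the variables in $W^\perp$ to zero, so it is multiplicative. Under $\iota$ it becomes conditional expectation given $N_W=(N_w)_{w\in W}$. Each homogeneous part of $E:=F-\Pi F$ lies in the closed span of the products $vg$ with $v\in W^\perp$. Therefore $\langle E,\hat f\rangle=0$ for every recorded $f$.

We claim that
\begin{equation}\label{nowitness}
\langle E,\ b\star b\star\hat g\rangle\le0
\end{equation}
for every polynomial $b$ in elements of $W$ and every sequence $g$ from $\cK$. To see this, let $E^*$ be the part of $\Pi F$ of degree at most $2\deg b+2k$. By \eqref{ccr}, polynomials in elements of $W$ are the same as $\star$-polynomials in them. So there is a query $(a,u)$, made in all sufficiently late rounds, for which $\deg a\le\deg b$ and $(\hat a,\hat u)$ is as close as we wish to $(b,E^*)$. The limit of its functional is $\lambda(g)=\langle F-\hat u,\widehat{a^2g}\rangle$. Uniformly in $g$, this is as close as we wish to $\langle E,\widehat{a^2g}\rangle$ and to the left side of \eqref{nowitness}. If $g_t$ is the answer in round $t$, then $a^2g_t$ is recorded, so $\lambda(g_t)$ is close to $0$. Since $\lambda(g)\le\lambda(g_t)+1/t$, the claim follows.

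\medskip
\emph{Step 4: $F$ depends only on $W$.} Fix $\xi\in W$, $v\in W^\perp\cap H_1$ and $z\in W^\perp\cap H_2$. For a polynomial $g$ in two variables $U,Z$, of weights $1$ and $2$, define
$$\Lambda(g)=\E\big[(\Xi-\E[\Xi\mid N_W])\,\mathcal E_\xi\,g(N_v,N_z)\big].$$
In \eqref{nowitness}, let $\iota(b)$ run through the Taylor polynomials of $\exp(N_\xi/2)$, which converge in $L^r$ for every finite $r$. We conclude the following.
\begin{itemize}
\item In full mode, $\Lambda(g)=0$ for all $g$ of weighted degree at most $2k$.
\item In one-sided mode, $\Lambda(g^2)\le0$ for all $g$ of weighted degree at most $k$.
\end{itemize}
In both modes $\Lambda(1)=0$. Now consider
\begin{equation}\label{hdef}
h(s,t):=F(\xi+sv+tz)-F(\xi)=e^{-(s^2\|v\|^2+t^2\|z\|^2)/2}\sum_{i,j}\Lambda(U^iZ^j)\frac{s^it^j}{i!\,j!}.
\end{equation}
Each $y_l(\xi+sv+tz)$ is a real combination of $1,s,s^2$ and $t$, and it is constant if $y_l\in V$. By Lemma \ref{normal}(1), \emph{all the terms of $\Theta_n$ that come from $Q_0$ are constant in $s$ and $t$}. So $h$ is a locally uniform limit of functions
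\begin{equation}\label{hshape}
\sum_{i=1}^{k'}\omega_i\exp(\alpha_is+\beta_is^2+\zeta_it)-\omega_0,
\end{equation}
with $\omega_i\ge0$ and with $\alpha_i,\beta_i,\zeta_i$ real and bounded.

We claim that $h$ has no terms of weighted degree at most $2k'$. In full mode this is immediate from \eqref{hdef}. In one-sided mode we have $k\ge k'+1\ge2$, and the bilinear form $\Lambda(gg')$ is semidefinite on polynomials of weighted degree at most $k$. So $\Lambda(g^2)=0$ puts $g$ in its kernel. The kernel contains $1$. If it contains $U^i$ and $i+2\le k$, then $\Lambda(U^iU^{i+2})=0$, so it contains $U^{i+1}$. It therefore contains $1,U,\dots,U^{k-1}$. This gives $\Lambda(U^i)=0$ for $i\le2k-1$ and $\Lambda(U^iZ)=0$ for $i\le2k-3$, which accounts for the terms $s^i$ and $s^it$.

For the remaining terms, note that $\partial_t^2h(0,0)=\Lambda(Z^2)\le0$. By \eqref{hshape}, this number is the limit of $\sum_i\omega_i\zeta_i^2\ge0$. So $\omega_i\zeta_i^2\to0$ for each $i$, and $\partial_t^2h$ vanishes identically. This proves the claim.

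Lemma \ref{vanishing}, with $k'+1$ terms, now shows that $h(s,s^2)=0$ for all $s$. Thus $F(\xi+v+z)=F(\xi)$. Since $\xi,v,z$ were arbitrary, comparing homogeneous parts gives $F_j=\Pi F_j$ for every $j$.

\medskip
\emph{Step 5: constructing $P_1$.} Each $\Pi y_l$ lies in $V$. For a large fixed $t$, choose sequences of forms $y_l'\in V_t$ that are as close as we wish to $\Pi y_l$. Take $y_l'=y_l$ for the forms on which $Q_0$ depends, which lie in $V_0$. Define $P_1$ by substituting $y'$ for $y$ in the parameters of $P_0$. The new parameters lie in $V_{t+1}$.

In the limit, the new parameters are close to the images under $\Pi$ of the old ones. The map $\Pi$ does not increase norms. For a quadratic parameter $q$ and a unit vector $\xi\in H_1$, the number $(\Pi q)(\xi)$ is the value of $q$ at the projection of $\xi$ onto $W$, so it is at least $-(1-1/B)/2$. Hence the components of $P_1$ are $2B$-regular for almost all $n$.

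The same substitution leaves $Q_0$ unchanged. So for $j\le m$, the part of $(\hat P_1-\hat P_0)/\eta$ of degree $j$ has limit $\Theta^{[j]}(y')-\Theta^{[j]}(y)$. This is as close as we wish to
$$\Theta^{[j]}(\Pi y)-\Theta^{[j]}(y)=\Pi F_j-F_j=0.$$
By Lemma \ref{moments}, we can arrange that $\|P_1-P_0\|_1\le\gamma\eta$ for almost all $n$. Any such $n>t$ contradicts the choice of the counterexamples.
\end{proof}

\section{Putting Everything Together}\label{mainSec}

We first assemble the improvement step.

\begin{proposition}\label{improve}
For every $\gamma>0$ there is a $\delta>0$ with the following property. Assume \eqref{setting}, and suppose that every component of $P$ has weight greater than $2\eta$. Given $Q$, $\eta$ and $\eps$-noisy samples from $X$, we can compute in time $d^{O(k)}\eps^{-O(1)}$ a list of mixtures with at most $k$ components that with high probability contains a $Q'$ with $\|Q'-P\|_1\le\gamma\eta$.
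\end{proposition}
\begin{proof}
We choose the constants in the following order. For each $\kappa$, let $B$ be given by Fact \ref{gauss}(1), and let $T$ be given by Proposition \ref{subspace} for $B$ and $\gamma/(2k)$. Let $\kappa'(\kappa)$ and $\delta(\kappa)$ be given by Proposition \ref{oracle}, for accuracy $1/T$ and for the largest query in $T$ rounds. Apply Lemma \ref{groups} to this function $\kappa'$. Let $\delta$ be the least $\delta(\kappa)$ over the resulting finite set.

Consider the grouping of the components of $P$ and $Q$ that Lemma \ref{groups} provides. Each group has $\|P_\Gamma-Q_\Gamma\|_1\le2\eta$. By the assumption on the weights, each group therefore contains a component of $Q$.

The algorithm tries all $O(1)$ possibilities for $\kappa$, for the induced partition of the components of $Q$, and for the mode. The correct mode is full if $P_{\rm light}=0$ and one-sided otherwise. In the second case $P$ has at most $k-1$ components.

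For each group, we change coordinates so that one of its components of $Q$ is $\phi$. We then run $T$ rounds with $P_0=P_\Gamma$ and $Q_0=Q_\Gamma$, answering the queries by Proposition \ref{oracle}. The recorded polynomials are stored as expressions in polynomials of degree at most $2k$, so their Taylor terms can be computed in time $O(d^{O(k)})$. If the guesses are correct, then with probability $\Omega(1)$ all these runs are successful. In that case Proposition \ref{subspace} gives, for each group, a mixture with parameters in $V_T$ that is within $\gamma\eta/(2k)$ of $P_\Gamma$ and has the same number of components.

Now enumerate weights in $[0,1]$ and parameters of norm $O(B)$ in $V_T$ on a grid whose mesh is a small multiple of $\eta$, keeping only positive definite covariances. Since $\dim V_T=O(1)$, there are $\eta^{-O(1)}$ candidates per group. By Fact \ref{gauss}(3), rounding to the grid costs at most $\gamma\eta/(2k)$. We list all sums of one candidate per group that have at most $k$ components in total. Repeating the procedure gives high probability. The running time bound also holds for the wrong guesses.
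\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $c_0,C_0$ be as in Lemma \ref{deconv}, and put $\gamma=1/(10C_0)$. Let $\delta\le\gamma$ be as in Proposition \ref{improve}. Consider the $k+1$ values
$$\eta=(2k/\delta)^i\,\eps L^k,\qquad1\le i\le k+1.$$
The intervals $(\delta\eta/k,2\eta]$ are disjoint, so one of them contains no weight of $X$. We run the following procedure for all $k+1$ values and analyze it for that one. Let $P$ consist of the components of weight greater than $2\eta$. Then $\|P_{\rm light}\|_1\le\delta\eta$.

Write $X_s$ and $P_s$ for the convolutions of $X$ and $P$ with $N(0,sI)$. Adding independent Gaussian noise to our samples gives $\eps$-noisy samples from $X_s$. We maintain a noise level $s$ and a mixture $Q$ with at most $k$ components such that
\begin{equation}\label{invariant}
\|Q-P_s\|_1\le\eta/C_0.
\end{equation}
Initially $s=R^2d/\eps^2$ and $Q=N(0,sI)$. By Fact \ref{gauss}(3), $\|Q-X_s\|_1=O(\eps)$, so \eqref{invariant} holds.

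In each step we replace $s$ by $s'=(1-c_0/\sqrt d)s$. Lemma \ref{deconv} turns $Q$ into a mixture within $\eta$ of $P_{s'}$. Convolution does not change the weights, so Proposition \ref{improve} applies to $X_{s'}$. It gives a list that contains a mixture within $(\gamma+\delta)\eta$ of $X_{s'}$. Lemma \ref{tournament} then selects a new $Q$ with
$$\|Q-P_{s'}\|_1\le3(\gamma+\delta)\eta+O(\eps)+\delta\eta\le\eta/C_0,$$
which restores \eqref{invariant}.

After $O(\sqrt d\log(Rd/\eps))$ steps we have $s\le\eps/(Rd)$, and with high probability every step has succeeded. At this point $\|X_s-X\|_1=O(\eps)$ by Fact \ref{gauss}(3). Hence $\|Q-X\|_1=O(\eta)=O(\eps L^k)$. A last tournament chooses among the $k+1$ runs. Rescaling the winner to total weight $1$ at most doubles its error.
\end{proof}

The algorithm uses the samples only through averages of polynomially bounded functions, and it tolerates inverse polynomial errors in these averages. So it is also an SQ algorithm in the setting of Theorem \ref{lower}.

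\section{The Lower Bound}\label{lowerSec}

For a distribution $A$ on $\R$ and a unit vector $v$, let $A_v$ be the product of $A$ in the direction $v$ and a standard Gaussian on $v^\perp$.

\begin{fact}[{\cite[Proposition 3.3]{DKS}}]\label{ngca}
Suppose that $A$ has the same first $M$ moments as $N(0,1)$, and that $\chi^2(A,N(0,1))=O(1)$. Suppose also that $\dtv(A_v,A_{v'})>2\rho$ whenever $|v\cdot v'|\le1/8$. If $d$ is large enough, then any SQ algorithm that learns an unknown $A_v$ to total variation error $\rho$ makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(M)}$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $Y$ be distributed according to the $k$-point Gauss--Hermite quadrature rule. It is supported on the zeros of $He_k$, and $\E He_j(Y)=0$ for $1\le j<2k$. Expanding $He_k^2$ in Hermite polynomials shows that $\E He_{2k}(Y)=-k!$. For $k=2$, the variable $Y$ is a uniform sign.

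Define $\theta$ and $\sigma$ by $\theta=\sigma^{2k}=c_1\eps L^k$, where $c_1$ is small in terms of $k$ and $M$. Let $A$ be the law of $\sigma Y+N(0,1-\sigma^2)$. Each $A_v$ is a mixture of $k$ Gaussians with a common covariance. We have $\int He_j\,dA=\sigma^j\E He_j(Y)$. So the difference $m_j$ between the $j$th moments of $A$ and $N(0,1)$ is zero for $j<2k$, and is $O(\theta)$ for $j\le M$.

Let $r$ vanish outside $[-\sqrt L,\sqrt L]$, and on that interval let it be the polynomial of degree at most $M$ with $\int x^jr=m_j$ for $0\le j\le M$. Rescaling the interval to $[-1,1]$ gives
$$\sup|r|=O\Big(\max_j|m_j|L^{-(j+1)/2}\Big)=O(c_1\eps/\sqrt L).$$
On this interval, the densities of $A$ and $N(0,1)$ exceed $\eps^{2/3}$ when $\eps$ is small. So for small $c_1$, the function $A'=A-r$ is a probability density with $\dtv(A,A')\le\eps$. It matches $M$ moments of $N(0,1)$, and $\chi^2(A',N(0,1))=O(1)$.

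The part of $\hat A_v$ of degree $2k$ is $-\theta\,k!\,(v\cdot x)^{2k}/(2k)!$. So by Lemma \ref{moments}, $\|A_v-A_{v'}\|_1=\Omega(\theta)$ whenever $|v\cdot v'|\le1/8$. Since $\eps/\theta\to0$, the same holds for $A'$. An algorithm that is given $A'_v$ and learns $A_v$ to within a small multiple of $\theta$ also learns $A'_v$ to within a small multiple of $\theta$. Fact \ref{ngca}, applied to $A'$, finishes the proof.
\end{proof}

\section{Conclusions and Further Work}\label{endSec}

For every fixed $k$, the best error of an efficient SQ algorithm is $\Theta(\eps\log^k(1/\eps))$. We mention three remaining questions.

First, Proposition \ref{subspace} is proved by compactness. The dimension enters the running time as $d^{O(k)}$, but we have no explicit bound on the leading constant of the error or on the exponent of $1/\eps$. The algorithm for each $k$ has such constants built in. A quantitative proof would be needed to let $k$ grow.

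Second, the running time depends on $\log R$, because the noise level must pass through every scale. It would be interesting to skip the scales at which nothing changes. This might also allow singular covariances.

Third, the lower bound is unconditional but applies only to statistical queries. Deriving the same threshold for all polynomial time algorithms from a standard hardness assumption is left open here.

\begin{thebibliography}{99}\small
\bibitem{AH} T.~Ananyan and M.~Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.}, 2020.
\bibitem{BDJ} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~Kane, P.~Kothari and S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. \emph{STOC}, 2022.
\bibitem{BS} M.~Belkin and K.~Sinha. Polynomial learning of distribution families. \emph{FOCS}, 2010.
\bibitem{BDLZ} A.~Bik, J.~Draisma, A.~Lampert and T.~Ziegler. Strength and partition rank under limits and field extensions. arXiv:2502.10007.
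\bibitem{CDGS} Y.~Cheng, I.~Diakonikolas, R.~Ge and M.~Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. \emph{ICML}, 2020.
\bibitem{DS} A.~De and R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DIKZ} I.~Diakonikolas, G.~Iakovidis, D.~Kane and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.
\bibitem{DKK} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DKbook} I.~Diakonikolas and D.~Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.
\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017. arXiv:1611.03473.
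\bibitem{DWYZ} N.~Doss, Y.~Wu, P.~Yang and H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 2023.
\bibitem{GKL} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. 2024.
\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{HC} H.~He and G.~Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KMV} A.~Kalai, A.~Moitra and G.~Valiant. Efficiently learning mixtures of two Gaussians. \emph{STOC}, 2010.
\bibitem{Kane} D.~Kane. Robust learning of mixtures of Gaussians. \emph{SODA}, 2021. arXiv:2007.05912.
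\bibitem{LRV} K.~Lai, A.~Rao and S.~Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
\bibitem{LM1} A.~Liu and A.~Moitra. Settling the robust learnability of mixtures of Gaussians. \emph{STOC}, 2021.
\bibitem{LM2} A.~Liu and A.~Moitra. Learning GMMs with nearly optimal robustness guarantees. \emph{COLT}, 2022. arXiv:2104.09665.
\bibitem{MV} A.~Moitra and G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010.
\end{thebibliography}

\end{document}
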